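\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{\bf Profile-based optimal matchings in the Student/Project Allocation problem via reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the \emph{Student/Project Allocation problem} ({\sc spa}) involves students who rank projects, possibly with ties, together with upper quotas on the projects and on the lecturers who offer them. Among the matchings of maximum size, a \emph{greedy} one has as many first choices as possible, then as many second choices, and so on. A \emph{generous} one uses the worst rank as seldom as possible, then the second worst, and so on. Kwanashie, Irving, Manlove and Sng showed that either can be found in $O(n_1^2Rm_2)$ time, where $n_1$ is the number of students, $R$ is the largest rank and $m_2$ is the total length of the preference lists. Their result extends to lecturer lower quotas, whenever these can be met. We give a short, self-contained proof of all of this, with the better bound of $O(n_1Rm_2)$ time after linear-time preprocessing. A single lemma, a special case of the classical out-of-kilter method, deals in turn with the lower quotas, the size of the matching and each rank. The proof uses no shortest paths, no flow decomposition and no large or vector-valued weights.
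\end{abstract}

\section{Introduction}
University departments often allocate projects to students centrally. Each student ranks the projects that she is willing to undertake, and there are limits on how many students a project can accommodate and how many a lecturer can supervise. A lecturer may also have a \emph{lower quota}, which is a number of students that she must receive. The task of choosing an allocation is known as the \emph{Student/Project Allocation problem} ({\sc spa}). When lecturers also have preferences, one usually looks for a stable matching \cite{AIM07,Man13}. Here only the students have preferences.

\subsection{One-sided preferences and profile-based optimality}
The \emph{profile} of a matching records how many students receive a project of each rank. A \emph{rank-maximal} matching \cite{IKMMP06} has lexicographically largest profile, but it may leave students unassigned unnecessarily. \emph{Greedy} and \emph{generous maximum matchings} put size first, and then optimise the profile starting from the best and the worst rank respectively.

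Kwanashie et al.\ \cite[Theorems 3.4, 4.1 and 5.5]{KIMS14} proved that both kinds of matching can be found in $O(n_1^2Rm_2)$ time, with or without lecturer lower quotas. Here $n_1$ is the number of students, $R$ is the largest rank and $m_2$ is the total length of the preference lists. They enlarge a matching repeatedly along an augmenting path of best profile, found by a variant of the Bellman--Ford algorithm. Correctness rests on an analysis of the symmetric difference of two matchings, which has to be revisited when lower quotas are present.

The shortest previous route to this theorem that we know of is to recognise their algorithm as the successive shortest path method for minimum cost flow \cite{AMO93}, with lexicographically ordered vectors as costs. Written out in full, this route still requires three things:
\begin{enumerate}
\item an optimality criterion for flows of a given value, by flow decomposition or by potentials;
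\item a proof that augmenting along a shortest path preserves optimality;
\item a shortest path algorithm, with a proof that it finds the distances and a path attaining them.
\end{enumerate}
Alternatively one can encode the ranks as exponentially large costs and call a minimum cost flow algorithm, as in recent work on soft quotas \cite{SRN26}. This leaves the work to the proof of that algorithm.

\subsection{Other approaches and related techniques}
Irving et al.\ \cite{IKMMP06} find rank-maximal matchings by treating one rank at a time and pruning the graph after each. Nasre et al.\ \cite{NNP18} extend this to laminar upper quotas, using maximum flows and minimum cuts. Closest to our plan is the work of Huang et al.\ \cite{HKMM16}, who treat fair (that is, generous maximum) and other profile-based matchings in bipartite graphs rank by rank. They preserve earlier optima through complementary slackness, and obtain the dual solutions by shortest path computations. They also give a scaling algorithm for capacitated instances, and their techniques accommodate lower quotas on the posts being ranked (see \cite{SRN26}). We take the rank-by-rank plan from this line of work.

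Our basic step, which either changes a circulation around a cycle or changes the weights across a cut, is that of the out-of-kilter method of Minty \cite{Min60} and Fulkerson \cite{Ful61}. It is also well known that violations of size one are particularly easy to repair. This is the basis of cost scaling for flows \cite{Roc80,BJ92} and of Goldberg's shortest path algorithm \cite{Gol95}.

\subsection{Our contribution}
Our contribution is to combine these ideas into a proof with only one substantial step. We observe that each optimality criterion can be posed so that the current solution has at most $n_1$ violations, all of size one. A single graph search removes one violation and creates none. When no violation remains, the set of \emph{all} optimal solutions can be read off, and is passed on to the next criterion. We never compare matchings of consecutive sizes or compute a distance, and no theorem on flows or matchings is assumed.

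The resulting algorithms run in $O(n_1Rm_2)$ time after linear-time preprocessing, and their weights are integers of absolute value at most $n_1+1$. This saves a factor of $n_1$ over \cite{KIMS14}, whose first open problem asks for a faster algorithm. Our aim is simplicity, however, and we do not claim that the bound is the best that known techniques can give.

Section \ref{defs} contains the definitions. Section \ref{greedy} proves the main lemma and applies it to greedy maximum matchings. Sections \ref{generous} and \ref{lower} apply it to generous maximum matchings and to lecturer lower quotas. Section \ref{conc} lists some open problems.

\section{Preliminary definitions}
\label{defs}
A {\sc spa} instance $I$ has a set $\mathcal S$ of $n_1$ students, a set $\mathcal P$ of projects and a set $\mathcal L$ of lecturers. Project $p_j$ is offered by one lecturer $l(p_j)$ and has upper quota $c_j$. Lecturer $l_k$ has upper quota $d_k^+$. Each student $s_i$ has a preference list of projects, in which ties are allowed. If $p_j$ is on this list then $(s_i,p_j)$ is an \emph{acceptable pair}, and its \emph{rank} is one more than the number of projects that $s_i$ strictly prefers to $p_j$. There are $m_2\geq 1$ acceptable pairs, and the largest rank is $R$.

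For a set $M$ of acceptable pairs, let $M(p_j)$ and $M(l_k)$ be the sets of students paired with $p_j$ and with a project of $l_k$ respectively. We call $M$ a \emph{matching} if no student is in two of its pairs, $|M(p_j)|\leq c_j$ for all $p_j$, and $|M(l_k)|\leq d_k^+$ for all $l_k$. Its \emph{profile} is $(x_1,\dots,x_R)$, where $x_r$ counts its pairs of rank $r$. A matching of maximum size is a \emph{greedy maximum matching} if $(x_1,\dots,x_R)$ is lexicographically largest among all matchings of that size. It is a \emph{generous maximum matching} if $(x_R,\dots,x_1)$ is lexicographically smallest among them.

We \emph{preprocess} $I$ in linear time. Any student, project or lecturer involved in no acceptable pair is deleted. Any upper quota that exceeds the number of acceptable pairs involving its project or lecturer is lowered to that number. The set of matchings is unchanged. As in \cite{KIMS14}, arithmetic on integers of magnitude $O(n_1)$ is taken to need constant time.

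We use the network of \cite{KIMS14}, with source and sink identified and with capacities replaced by parallel edges. Thus $G=(V,E)$ is the directed multigraph with $V=\{v_0\}\cup\mathcal S\cup\mathcal P\cup\mathcal L$ and $E=E_1\cup E_2\cup E_3\cup E_4$, where
\begin{itemize}
\item $E_1$ has one edge $(v_0,s_i)$ for each student $s_i$;
\item $E_2$ is the set of acceptable pairs $(s_i,p_j)$;
\item $E_3$ has $c_j$ edges $(p_j,l(p_j))$ for each project $p_j$;
\item $E_4$ has $d_k^+$ edges $(l_k,v_0)$ for each lecturer $l_k$.
\end{itemize}
After preprocessing each $E_i$ has at most $m_2$ edges, and $|V|\leq 3m_2+1$. A \emph{circulation} is a set $C\subseteq E$ that is \emph{balanced} at every vertex, meaning that equally many edges of $C$ enter and leave it. Summing over the vertices of a set $X\subseteq V$ gives
\begin{equation}
\label{cut}
|\{e\in C: e\text{ enters }X\}|=|\{e\in C: e\text{ leaves }X\}|.
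\end{equation}

\begin{proposition}
\label{model}
For every circulation $C$, the set $M_C=C\cap E_2$ is a matching of size $|C\cap E_1|\leq n_1$, and exactly $|M_C(l_k)|$ edges of $C$ leave each lecturer $l_k$. Conversely, every matching $M$ equals $M_C$ for some circulation $C$, in which the $|M(l_k)|$ edges leaving each $l_k$ may be chosen freely.
\end{proposition}
\begin{proof}
By balance at $s_i$, this student is in one pair of $M_C$ if $(v_0,s_i)\in C$, and otherwise in none. By balance at the projects and then at the lecturers, $C$ uses exactly $|M_C(p_j)|$ of the $c_j$ edges leaving $p_j$, and exactly $|M_C(l_k)|$ of the $d_k^+$ edges leaving $l_k$. Conversely, add to $M$ the edge $(v_0,s_i)$ for each assigned student, any $|M(p_j)|$ edges leaving each $p_j$, and any $|M(l_k)|$ edges leaving each $l_k$. The result is balanced at every vertex, with $|M|$ edges entering and $|M|$ leaving $v_0$.
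\end{proof}

For integer weights $w$ on $E$ and a set $D\subseteq E$, we write $w(D)=\sum_{e\in D}w(e)$. The weight function $\chi_F$ is $1$ on the edges of $F\subseteq E$ and $0$ elsewhere. Symmetric difference is denoted by $\oplus$.

\section{Greedy maximum matchings in {\sc spa}}
\label{greedy}
Our algorithm maintains a circulation $C$ and a set $Z\subseteq E$ of \emph{frozen} edges. Together they describe the family
\[
\F(C,Z)=\{D : D\text{ is a circulation and }D\cap Z=C\cap Z\}
\]
of circulations still under consideration. This family always contains $C$.

Given weights $w$, the \emph{residual graph} has vertex set $V$ and one \emph{arc} for each edge $e\notin Z$. If $e\notin C$, the arc has the direction of $e$ and \emph{cost} $w(e)$. If $e\in C$, it has the opposite direction and cost $-w(e)$. An arc is \emph{negative} if its cost is negative. The method {\tt Refine}, shown in Algorithm \ref{refine}, removes the negative arcs one at a time and then freezes every edge of non-zero weight.

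\begin{algorithm}[ht]
\small
\caption{{\tt Refine}$(C,Z,w)$}
\label{refine}
\begin{algorithmic}[1]
\Require circulation $C$, set $Z\subseteq E$, weights $w:E\to\{-1,0,1\}$;
\While{the residual graph has a negative arc $(u,v)$}
  \State $X=$ the set of vertices reachable from $v$ along arcs of cost at most $0$;
  \If{$u\in X$}
    \State close a simple path of such arcs from $v$ to $u$ into a cycle, using $(u,v)$;
    \State $C=C\oplus K$, where $K$ is the set of edges whose arcs form this cycle;
  \Else
    \State add $1$ to $w(e)$ for every edge $e\in E$ entering $X$;
    \State subtract $1$ from $w(e)$ for every edge $e\in E$ leaving $X$;
  \EndIf
\EndWhile
\State \Return $(C,\;Z\cup\{e\in E:w(e)\neq 0\})$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{main}
Let $C$ be a circulation, let $Z\subseteq E$, and let $w:E\to\{-1,0,1\}$. Suppose that the residual graph has $t$ negative arcs. Then {\tt Refine}$(C,Z,w)$ takes $O((t+1)m_2)$ time and returns a pair $(C',Z')$ such that $\F(C',Z')$ is the set of all members of $\F(C,Z)$ of minimum weight under $w$. No weight exceeds $t+1$ in absolute value during the computation.
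\end{lemma}
\begin{proof}
Initially every arc has cost at least $-1$. We claim that each iteration
\begin{enumerate}
\item[(i)] keeps $C$ a circulation, and changes neither the family $\F(C,Z)$ nor the weight of any circulation;
\item[(ii)] makes the arc of the chosen edge non-negative, and lowers no cost to a negative value.
\end{enumerate}
By (ii), the costs remain at least $-1$, so we may assume that the chosen arc $(u,v)$ has cost exactly $-1$.

Suppose that $u\in X$. Adding or removing an edge whose arc is $(x,y)$ raises the difference between out-degree and in-degree in $C$ by one at $x$, and lowers it by one at $y$. These changes cancel around a cycle, so $C\oplus K$ is a circulation. Since $K\cap Z=\emptyset$ and $w$ is untouched, (i) holds. The arcs of the cycle had cost at most $0$. They are now reversed and their costs negated, while all other arcs are unchanged. This gives (ii).

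Suppose that $u\notin X$. Then $C$ is untouched, and (i) follows from (\ref{cut}). An arc entering $X$ comes either from an edge outside $C$ that enters $X$, or from an edge of $C$ that leaves $X$. In both cases its cost rises by $1$. Likewise the cost of each arc leaving $X$ falls by $1$, and no other cost changes. Every arc leaving $X$ had cost at least $1$, by the definition of $X$, so it remains non-negative. The arc $(u,v)$ enters $X$, so its cost rises to $0$. This gives (ii).

Hence there are at most $t$ iterations. Each needs one graph search and $O(m_2)$ time in all, and changes each weight by at most $1$.

Now consider the final $C$ and $w$. For any $D\in\F(C,Z)$, the set $D\oplus C$ avoids $Z$, and
\[
w(D)-w(C)=\sum_{e\in D\setminus C}w(e)+\sum_{e\in C\setminus D}\bigl(-w(e)\bigr).
\]
Every term on the right is the cost of an arc, and is therefore non-negative. Thus $C$ has minimum weight in $\F(C,Z)$, and $D$ has minimum weight if and only if $w$ vanishes on $D\oplus C$. The latter condition says that $D\in\F(C',Z')$. By (i), the family and the weights of its members are those of the input.
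\end{proof}

As an illustration, suppose that students $s_1$ and $s_2$ both prefer $p_1$ to $p_2$. Both projects have quota $1$ and are offered by a lecturer $l_1$ with quota $2$. Let $M_C=\{(s_1,p_1),(s_2,p_2)\}$ and $Z=E_1$, and give weight $1$ to the two pairs of rank $2$ and weight $0$ to all other edges. The only negative arc is $(p_2,s_2)$, and the search finds $X=\{s_2,p_1,s_1\}$. Both pairs of rank $2$ drop to weight $0$, and the edge $(p_1,l_1)$ drops to $-1$ and is frozen. So the method records that $p_1$ must stay full, while leaving open which student receives it.

Algorithm \ref{greedy-alg} calls {\tt Refine} once for the size of the matching and once for each rank. Rather than rewarding pairs of rank $r$, it penalises all the other pairs. The two objectives are equivalent once the size is fixed, and the second gives at most $n_1$ negative arcs.

\begin{algorithm}[ht]
\small
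\caption{{\tt Greedy-refine-spa}}
\label{greedy-alg}
\begin{algorithmic}[1]
\Require preprocessed {\sc spa} instance $I$;
\State construct $G$, and set $(C,Z)=(\emptyset,\emptyset)$; \label{init}
\State $(C,Z)=$ {\tt Refine}$(C,Z,-\chi_{E_1})$; \label{size}
\For{$r=1,\dots,R$}
  \State $F_r=$ the set of pairs in $E_2$ whose rank is not $r$; \label{choice}
  \State $(C,Z)=$ {\tt Refine}$(C,Z,\chi_{F_r})$;
\EndFor
\State \Return $M_C$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{greedy-thm}
After linear-time preprocessing, a greedy maximum matching in a {\sc spa} instance, with ties allowed, can be found in $O(n_1Rm_2)$ time.
\end{theorem}
\begin{proof}
Initially $\F(C,Z)$ consists of all circulations, and by Proposition \ref{model} these represent all matchings. By Lemma \ref{main}, line \ref{size} retains exactly those $D$ that maximise $|D\cap E_1|=|M_D|$. Let $\eta$ be this maximum. If $|M_D|=\eta$ and $M_D$ has profile $(x_1,\dots,x_R)$, then $\chi_{F_r}(D)=\eta-x_r$. So iteration $r$ retains exactly those of the remaining circulations that maximise $x_r$. Since $C\in\F(C,Z)$, the output is a greedy maximum matching.

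Under $-\chi_{E_1}$, every negative arc comes from an edge of $E_1$. Under $\chi_{F_r}$, every negative arc comes from an edge of $C\cap F_r\subseteq M_C$. Both $E_1$ and $M_C$ have at most $n_1$ edges, so each of the $R+1$ calls has $t\leq n_1$ and takes $O(n_1m_2)$ time.
\end{proof}

\section{Generous maximum matchings in {\sc spa}}
\label{generous}
Only line \ref{choice} of Algorithm \ref{greedy-alg} has to change. Let {\tt Generous-refine-spa} be the algorithm in which $F_r$ is instead the set of pairs of rank $R+1-r$.

\begin{theorem}
\label{generous-thm}
After linear-time preprocessing, a generous maximum matching in a {\sc spa} instance, with ties allowed, can be found in $O(n_1Rm_2)$ time.
\end{theorem}
\begin{proof}
Now $\chi_{F_r}(D)=x_{R+1-r}$. Hence, after the size has been maximised, the loop minimises $x_R,x_{R-1},\dots,x_1$ in that order. The time analysis for Theorem \ref{greedy-thm} used only that $F_r\subseteq E_2$, so it applies here too.
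\end{proof}

\section{Lecturer lower quotas}
\label{lower}
In an instance of {\sc spa-l}, each lecturer $l_k$ also has a lower quota $d_k^-\geq 0$. A matching $M$ is \emph{constrained} if $|M(l_k)|\geq d_k^-$ for every $l_k$. \emph{Constrained greedy} and \emph{constrained generous maximum matchings} are defined as in Section \ref{defs}, with both size and profile optimised over the constrained matchings only.

There is clearly no constrained matching if $\sum_k d_k^->n_1$. The same holds if preprocessing deletes a lecturer with $d_k^->0$, or leaves one with $d_k^+<d_k^-$. In these cases we stop. Otherwise we form a set $Q\subseteq E_4$ by choosing $d_k^-$ of the edges leaving each $l_k$, so that $|Q|\leq n_1$. By Proposition \ref{model}, the constrained matchings are exactly the sets $M_D$ for which $D$ is a circulation containing $Q$. The lower quotas are therefore one more criterion for {\tt Refine}.

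\begin{theorem}
After linear-time preprocessing of a {\sc spa-l} instance, with ties allowed, one can in $O(n_1Rm_2)$ time either find a constrained greedy maximum matching and a constrained generous maximum matching, or report that no constrained matching exists.
\end{theorem}
\begin{proof}
In either algorithm, insert the step $(C,Z)=$ {\tt Refine}$(C,Z,-\chi_Q)$ after line \ref{init}. This call has $t=|Q|\leq n_1$, so it takes $O(n_1m_2)$ time. By Lemma \ref{main}, it retains exactly the circulations that contain as many edges of $Q$ as possible. If $Q\not\subseteq C$, then no circulation contains $Q$, and we report that there is no constrained matching. Otherwise $\F(C,Z)$ is the set of all circulations containing $Q$, and these represent precisely the constrained matchings. Starting from this family, the remaining calls optimise the size and then the profile, in the same time bound, exactly as in the proofs of Theorems \ref{greedy-thm} and \ref{generous-thm}.
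\end{proof}

\section{Conclusion}
\label{conc}
We have derived the results of Kwanashie et al.\ on greedy and generous maximum matchings, including the case of lecturer lower quotas, from one lemma about reachability. After preprocessing, each algorithm makes at most $(R+2)n_1$ graph searches. We end with two questions.
\begin{enumerate}
\item {\tt Refine} is only guaranteed to remove one negative arc per search. Goldberg \cite{Gol95} treats many such arcs at once in the shortest path setting. Can this be done here, with an equally short proof, so that each criterion takes $O(\sqrt{n_1}\,m_2)$ time?
\item We have not implemented the algorithms. How do they compare in practice with those evaluated in \cite{KIMS14}?
\end{enumerate}

\end{document}
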